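# Degrees of Freedom and Interpolation Thresholds for Wavelet-based Additive Regression with Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive regression models are often fitted by least squares, with a separate dictionary for each predictor. The rank of the design matrix is the number of degrees of freedom of the fit, and it decides whether the data can be interpolated. For localized dictionaries such as wavelets, this rank cannot be found by counting rows and columns.

In this paper, we compute it asymptotically. For $p$ independent predictors, $n$ observations and arbitrary dictionaries, we express the expected rank through the expected ranks of the $p$ univariate models, with error at most $C_p\,n^{5/6}$. We then take $2^J$ periodic scaling functions per predictor, either compactly supported orthonormal ones or B-splines, with support length $L$. When $p$ is fixed and $n$ is proportional to $2^J$, we obtain the limit of the normalized rank for every fixed design density. The limit is largest when the marginals are uniform, and in that case it is unaffected by the dependence among the predictors.

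Finally, for bounded densities and $(p-1)L\ge2$, we prove a sharp threshold for exact interpolation. It lies strictly below the number of coefficients. At the same threshold, the probability that the data determine a new prediction jumps from zero to a positive value.

## 1 Introduction

An additive model explains a response by a sum of univariate functions of the predictors [1]. A simple way to fit it is to expand each function in a finite dictionary and apply least squares. Schnaidt Grez and Vidakovic (2018) [2] do this with $K=2^J$ periodic scaling functions for each of $p$ predictors, evaluated directly at $n$ non-equally spaced random points. Their estimator is built from an $n\times pK$ matrix $\mathbf B$, which they take to have full column rank almost surely once $n\ge pK$.

This cannot hold literally. Each of the $p$ blocks reproduces the constants, and the support of a scaling function may contain no observation. There are also less visible defects that involve several predictors at once. It is therefore natural to ask: **what is the rank of $\mathbf B$, and how many random observations can the model interpolate?**

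In this paper we answer both questions when $n$ is proportional to $K$. The main tool, Theorem 1, reduces the rank of an additive model to univariate ranks, whatever the dictionaries. For wavelets the univariate problem has a closed-form solution. This gives the limiting rank for every design density (Theorem 2) and identifies the best designs (Theorem 3). For bounded densities it also gives the interpolation threshold (Theorem 4), except for one predictor and for two predictors with the Haar basis. In those two cases interpolation can fail at every proportional sample size.

The closest earlier work comes from four directions.

(i) **Stability of least squares.** Cohen, Davenport and Leviatan (2013) [3] give conditions under which the empirical Gram matrix is close to its expectation. For wavelet spaces these require $n$ of order at least $K\log K$, so they do not reach our regime. For splines in one variable, non-singularity is described by the theorem of Schoenberg and Whitney (1953) [4].

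(ii) **Sparse random matrices.** For the Haar basis, each row of $\mathbf B$ has $p$ equal non-zero entries, as in the $p$-XORSAT problem. The threshold of that problem was found in [5], [6], [7]. Rank formulas were proved by Cooper, Frieze and Pegden (2019) [8], Ayre et al. (2020) [9] and Coja-Oghlan et al. (2020) [10]. In those models the non-zero positions are scattered at random, and the matrix is locally tree-like. Rows of a wavelet matrix occupy runs of adjacent columns, which creates many short cycles, and a general design makes the positions dependent and inhomogeneous.

(iii) **Hashing with windows.** The pattern of non-zero entries of $\mathbf B$ resembles the cuckoo hashing scheme of Lehman and Panigrahy (2009) [11]. Walzer (2018) [12] characterized its load thresholds, under uniform hashing, by a distributional fixed point equation. That result concerns matchings of rows to columns. A matching is necessary for full row rank, but it is not sufficient, since the entries of a row of $\mathbf B$ are functions of only $p$ numbers. Dietzfelbinger and Walzer (2019) [13] related matrices with one random block per row to a queue, an idea that we use in Lemma 2.

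(iv) **Variational formulas from convexity.** Our proof of Theorem 1 adapts the plan of Chen, Mourrat and Xia (2022) [14], who identify a limiting free energy from its convexity and a Hamilton–Jacobi equation. The concavity that we need goes back to Dughmi, Roughgarden and Yan (2011) [15]. Adding a few rows to suppress short linear relations is a form of the pinning used in [9], [10].

To our knowledge, neither the formula for arbitrary dictionaries nor the limiting rank of an additive wavelet or spline design with a general density has appeared before.

### 1.1 About the Scaling Functions

Let $\phi$ be one of the following functions supported on $[0,L]$:

- a real orthonormal scaling function with $\phi(x)=\sum_{k=0}^La_k\phi(2x-k)$ and $a_0a_L\ne0$;
- the cardinal B-spline of degree $L-1$.

The Haar function has $L=1$. The filters used in [2], Daubechies 4 and Coiflets 24, have $L=3$ and $L=23$.

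For $K=2^J\ge L$, let $\mathbf b(x)\in\mathbb R^K$ collect the periodic functions

$$\phi^{per}_{J,k}(x)=\sqrt K\sum_{i\in\mathbb Z}\phi\big(K(x-i)-k\big),\qquad k=0,\dots,K-1 .$$

We call $[l/K,(l+1)/K)$ the *cell* $l$. At $x=(l+t)/K$ in this cell, $\mathbf b(x)$ vanishes outside $L$ cyclically consecutive coordinates, the *window* of the cell. On the window it equals $\sqrt K\,\Phi(t)$, where

$$\Phi(t)=\big(\phi(t+L-1),\dots,\phi(t+1),\phi(t)\big).$$

We relabel the coordinates cyclically so that the window of cell $l$ is $\{l,\dots,l+L-1\}$.

## 2 The Design Matrix of the Additive Regression Model

Consider the model

$$Y=f(\mathbf X)+\sigma\epsilon,\qquad f(\mathbf x)=\sum_{j=1}^pf_j(x_j),\qquad f_j\in\mathbb L_2([0,1]),$$

where $\epsilon$ is independent of $\mathbf X$, with mean zero and variance one. The design matrix $\mathbf B$ has rows

$$\mathbf B(\mathbf X_i)=\big(\mathbf b(X_{i1}),\dots,\mathbf b(X_{ip})\big),\qquad i=1,\dots,n .$$

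We use the following assumptions.

**(A1)** The observations are independent copies of $(\mathbf X,Y)$, and $\mathbf X$ has a density $h$ on $[0,1]^p$.

**(A2)** The function $\phi$ is as in Section 1.1.

**(A3)** As $J\to\infty$, we have $n/K\to\lambda\in(0,\infty)$, while $p$, $\phi$ and $h$ stay fixed.

**(A4)** The density satisfies $h\le M<\infty$. This is assumed only where stated.

All least squares solutions predict the same value at $\mathbf x$ exactly when $\mathbf B(\mathbf x)$ lies in the row space of $\mathbf B$. For a new independent point $\mathbf X\sim h$, we write

$$\pi_n=\mathbb P\{\mathbf B(\mathbf X)\text{ lies in the row space of }\mathbf B\}.$$

#### Remarks

(i) The model interpolates every response vector if and only if $\operatorname{rank}\mathbf B=n$.

(ii) No smoothness or positivity of $h$ is required. In particular, the Beta design simulated in [2] is covered.

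## 3 A Variational Approach for the Rank of Additive Designs

### 3.1 Reduction to univariate models.

In this subsection the dictionaries are arbitrary. Let $\mathbf b_j:[0,1]\to\mathbb R^{d_j}$ be measurable maps, and let $\mathbf A$ be the matrix with rows $(\mathbf b_1(X_{i1}),\dots,\mathbf b_p(X_{ip}))$.

Split $[0,1]$ into equal intervals $I_1,\dots,I_m$. Given $u\in[0,\infty)^m$, place a Poisson$(u_a)$ number of uniform points in each $I_a$, independently. Let $r_j(u)$ be the expected dimension of the span of the values of $\mathbf b_j$ at these points. For $q_j=(q_{j1},\dots,q_{jm})\in[0,1]^m$, define

$$r_j^*(q_j)=\sup_{u\in[0,\infty)^m}\Big\{r_j(u)-\sum_{a=1}^m(1-q_{ja})u_a\Big\}.$$

#### Theorem 1: Rank of an additive model with arbitrary dictionaries

Assume (A1), and suppose that $h$ is constant on each box $I_{a_1}\times\dots\times I_{a_p}$. Let $w(a_1,\dots,a_p)$ be the probability of that box, and put

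$$\Pi(q)=\sum_{a_1,\dots,a_p}w(a_1,\dots,a_p)\prod_{j=1}^pq_{ja_j}.$$

Then, for every $n\ge1$,

$$\Big|\,\mathbb E[\operatorname{rank}\mathbf A]-\inf_{q\in[0,1]^{p\times m}}\Big\{n\big(1-\Pi(q)\big)+\sum_{j=1}^pr_j^*(q_j)\Big\}\Big|\le C\,n^{5/6},\tag{1}$$

where $C$ depends only on $p$ and $m$. The proof is given in Appendix B.

#### Remarks and comments

(i) The case $m=1$ covers independent predictors with arbitrary laws, since each of them is a function of a uniform variable. Then $\Pi(q)=q_1\cdots q_p$.

(ii) The constant depends neither on the dictionaries nor on their sizes.

(iii) If $m=1$ and the values of each $\mathbf b_j$ are in general position, then $r_j(u)\approx\min(u,d_j)$ and $r_j^*(q)\approx d_jq$. The formula then returns the usual count $\min(n,\sum_jd_j)$.

### 3.2 Rank of the univariate wavelet matrix.

To apply Theorem 1 we need the functions $r_j$. Wavelet rows are not in general position, but they are so within each window.

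#### Lemma 1

Under (A2), for every non-zero $c\in\mathbb R^L$ the set $\{t\in[0,1]:\langle c,\Phi(t)\rangle=0\}$ has Lebesgue measure zero.

Linear independence of the translates on intervals is due to Meyer (1991) [16] and Lemarié and Malgouyres (1991) [17]. Appendix C proves the version for sets of positive measure.

Now define, for $\xi\ge0$ and $q\in[0,1]$,

$$G(\xi)=\sum_{k=1}^L\frac{(-k\xi)^{L-k}}{(L-k)!}\,e^{k\xi},\qquad R(\xi)=1-\frac1{G(\xi)},\qquad \Psi(q)=\sup_{\xi\ge0}\{R(\xi)-(1-q)\xi\}.\tag{2}$$

These functions depend on $\phi$ only through $L$. For example, $G(\xi)=e^\xi$ for the Haar function, and $G(\xi)=e^{3\xi}-2\xi e^{2\xi}+\frac12\xi^2e^\xi$ for Daubechies 4.

#### Lemma 2

Assume (A2). Place independent Poisson$(\xi)$ numbers of uniform points in $N\le K-L+1$ consecutive cells. Then the expected rank of the corresponding vectors $\mathbf b(x)$ differs from $NR(\xi)$ by at most $L$.

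The proof, in Appendix D, identifies Gaussian elimination with a queue of capacity $L$. The function $G$ is familiar from finite M/D/1 queues [18].

#### Lemma 3

(a) The function $\Psi$ is convex and continuous on $[0,1]$, positive on $(0,1]$, and satisfies $\Psi(0)=0$ and $\Psi(1)=1$.

(b) The map $\xi\mapsto q=1-R'(\xi)$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. Along it, $\Psi(q)=R(\xi)-\xi R'(\xi)$ and $\Psi'(q)=\xi$.

(c) The constant

$$c_{p,L}=\inf_{0<q\le1}\frac{\Psi(q)}{q^p}=\inf_{\xi>0}\frac{R(\xi)-\xi R'(\xi)}{(1-R'(\xi))^p}\tag{3}$$

is smaller than one. If $(p-1)L\ge2$, it is positive, and the first infimum is attained at some $q_*\in(0,1)$.

The proof is given in Appendix E.

### 3.3 Limiting degrees of freedom.

For measurable functions $q_1,\dots,q_p:[0,1]\to[0,1]$, write

$$\Pi_h(q)=\int_{[0,1]^p}\prod_{j=1}^pq_j(x_j)\,h(\mathbf x)\,d\mathbf x,\qquad \mathcal S(q)=\sum_{j=1}^p\int_0^1\Psi(q_j(x))\,dx .$$

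#### Theorem 2: Limiting rank of the wavelet design matrix

Under (A1)–(A3), $K^{-1}\operatorname{rank}\mathbf B$ converges in mean square to

$$\mathcal D_h(\lambda)=\inf_q\big\{\lambda\,(1-\Pi_h(q))+\mathcal S(q)\big\}.\tag{4}$$

The proof is given in Appendix F. Being an infimum of affine functions, $\mathcal D_h$ is concave.

#### Corollary 1

Assume (A1)–(A3).

(a) Every limit point of $1-\pi_n$ lies between the right and left derivatives of $\mathcal D_h$ at $\lambda$.

(b) If (A4) also holds, any untruncated least squares fit $\hat f$ satisfies

$$\mathbb E\Big[\frac1n\sum_{i=1}^n\big(\hat f(\mathbf X_i)-f(\mathbf X_i)\big)^2\Big]\longrightarrow\sigma^2\,\frac{\mathcal D_h(\lambda)}{\lambda}.$$

The proof is also in Appendix F.

#### Remarks and comments

(i) Taking $q_j=\mathbf 1_{A_j}$ in (4) gives

$$\mathcal D_h(\lambda)\le\lambda\,\mathbb P\{\mathbf X\notin A_1\times\dots\times A_p\}+\sum_j|A_j|.$$

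This is the elementary bound that counts the rows outside a box and the columns inside it. Fractional values of $q_j$ account for the additional defects caused by random fluctuations at the scale of a cell.

(ii) Part (b) replaces the variance bound $\sigma^2pK/n$ in Lemma 1 of [2] by the exact limit for the untruncated fit.

### 3.4 Optimal choice of the design.

Define

$$\lambda^*(h)=\inf_{q:\ \Pi_h(q)>0}\frac{\mathcal S(q)}{\Pi_h(q)}.\tag{5}$$

The choice $q=0$ in (4) gives the value $\lambda$. Hence $\mathcal D_h(\lambda)=\lambda$ for $\lambda\le\lambda^*(h)$, and $\mathcal D_h(\lambda)<\lambda$ for $\lambda>\lambda^*(h)$.

#### Theorem 3

(a) For every density $h$ and every $\lambda>0$,

$$\mathcal D_h(\lambda)\le\min_{0\le q\le1}\{\lambda(1-q^p)+p\Psi(q)\}<p,\qquad \lambda^*(h)\le p\,c_{p,L}<p.\tag{6}$$

(b) If all one-dimensional marginals of $h$ are uniform, both non-strict inequalities in (6) are equalities.

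(c) If $(p-1)L\ge2$ and some marginal is not uniform, then $\lambda^*(h)<p\,c_{p,L}$.

The proof is given in Appendix G.

#### Remarks and comments

(i) By (a), the kernel of $\mathbf B$ has dimension of order $K$ at every finite ratio $\lambda$.

(ii) Dependence among predictors is the usual source of degeneracy in additive models, known as concurvity [1]. By (b), once the marginals are uniform it costs no degrees of freedom to first order, however strong it is. The existence of a fixed joint density matters, as the case $X_1=X_2$ shows. A related invariance is known for spatially coupled codes [19].

### 3.5 The interpolation threshold.

Theorem 2 determines the rank up to $o(n)$. To decide whether it equals $n$ exactly, we must exclude linear relations among a few rows.

#### Lemma 4

Assume (A1), (A2), (A4) and $(p-1)L\ge2$. There is $\varepsilon=\varepsilon(p,L,M)>0$ with the following property. If $n\le pK$ and $K\to\infty$, then with probability tending to one every set of at most $\varepsilon K$ rows of $\mathbf B$ is linearly independent.

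The proof is given in Appendix H.

#### Theorem 4: Sharp threshold for interpolation

Assume (A1)–(A4) and $(p-1)L\ge2$. Then $0<\lambda^*(h)<p$, and the following statements hold.

(a) If $\lambda<\lambda^*(h)$, then $\mathbb P\{\operatorname{rank}\mathbf B=n\}\to1$ and $\pi_n\to0$.

(b) If $\lambda>\lambda^*(h)$, then $\mathbb P\{\operatorname{rank}\mathbf B=n\}\to0$ and $\liminf\pi_n\ge\varepsilon/p$, with $\varepsilon$ as in Lemma 4.

(c) If the marginals are uniform, then $\lambda^*(h)=p\,c_{p,L}$, and $\liminf\pi_n\ge q_*^p$ for every $\lambda>\lambda^*(h)$.

The proof is given in Appendix I.

#### Remarks and comments

(i) The lower bounds in (b) and (c) do not depend on $\lambda$. The proportion of determined predictions is therefore discontinuous at the threshold.

(ii) The condition $(p-1)L\ge2$ is needed even for the uniform design. For $p=1$, Lemma 2 gives the limiting rank $R(\lambda)$, which is smaller than $\lambda$ for every $\lambda>0$. For $p=2$ and $L=1$ there are only $K^2$ possible rows, so two rows coincide with probability bounded away from zero.

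## 4 Application to Common Wavelet and Spline Bases

For uniform marginals the threshold is $n\approx c_{p,L}\,pK$, and (3) is a minimization in one variable. Table 1 gives numerical evaluations. They are not used in any proof.

| Basis | $L$ | $p$ | $c_{p,L}$ | $q_*^p$ |
|---|---|---|---|---|
| Haar | 1 | 3 | 0.9179 | 0.69 |
| Linear splines | 2 | 2 | 0.9650 | 0.82 |
| Daubechies 4 or quadratic splines | 3 | 2 | 0.9944 | 0.96 |
| Daubechies 4 or quadratic splines | 3 | 3 | 0.9998 | 0.998 |
| Cubic splines | 4 | 2 | 0.9990 | 0.99 |

*Table 1: Interpolation threshold as a fraction of the number of coefficients, and lower bound for the limiting proportion of determined predictions above it.*

#### Remarks and comments

(i) With two predictors and Daubechies 4, interpolation is possible up to about 99.44% of the number of coefficients. Below this point almost no new prediction is determined. Above it, at least about 96% of them are, even while the coefficients still outnumber the observations.

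(ii) The first threshold agrees with that of 3-XORSAT [5], and the others agree with the hashing thresholds of [12]. There is a reason for the latter agreement. Our rank arguments use $\Phi$ only through Lemma 1, so they also apply when its coordinates are independent Gaussian variables. The rank is then the size of a maximum matching. Thus $c_{p,L}$ is also the load threshold for hashing into $p$ tables with one window in each.

## 5 Conclusions and Discussion

We determined the limiting degrees of freedom of wavelet-based additive least squares when the sample size is proportional to the number of coefficients. The limit depends on the scaling function only through its support length. For uniform marginals it does not depend on the joint density at all. For bounded densities and $(p-1)L\ge2$, interpolation stops at a sharp threshold, where a positive proportion of predictions becomes determined at once.

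These results concern resolutions finer than those recommended in [2] for estimation. Indeed, Corollary 1(b) shows that a fixed share of the noise remains in the fit. They also concern exact rank and give no bound on the smallest non-zero singular value, so a determined prediction may still have a large variance. We have not tried to optimize the exponent $5/6$ in Theorem 1. Models with overlapping interaction terms are not covered by our argument.

## Appendix A. Previous Theorems

We use three standard results. The first two concern a Poisson process with finite intensity measure; see Chapters 18 and 20 of [20].

**Theorem P1 (Poincaré inequality).** If adding a point changes a bounded functional by at most one, then its variance is at most the expected number of points.

**Theorem P2 (Harris inequality).** Two bounded increasing functionals have non-negative covariance. By induction, $\mathbb E\prod_jZ_j\ge\prod_j\mathbb EZ_j$ for bounded, non-negative, increasing functionals $Z_j$.

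**Theorem P3 (Efron–Stein inequality, Chapter 3 of [21]).** If a function of $n$ independent variables changes by at most one when any one of them is replaced, then its variance is at most $n$.

## Appendix B. Proof of Theorem 1.

Constants $C$ depend only on $p$ and $m$. Let $d=\sum_jd_j$, and view each $\mathbb R^{d_j}$ as a block of $\mathbb R^d$.

For $\alpha=(j,a)$, let $\mu_\alpha$ be the law on $\mathbb R^d$ of $\mathbf b_j(Z)$, with $Z$ uniform on $I_a$. Let $\mu_0$ be the law of a row of $\mathbf A$. To sample from $\mu_0$, draw $(a_1,\dots,a_p)$ from $w$ and add independent vectors $v_j\sim\mu_{(j,a_j)}$.

For $t\ge0$ and $u=(u_\alpha)\in[0,\infty)^{pm}$, draw independently a Poisson$(t)$ number of vectors from $\mu_0$ and a Poisson$(u_\alpha)$ number from each $\mu_\alpha$. Let $W$ be their span, and set

$$F(t,u)=\mathbb E\dim W,\qquad Q_\alpha=\mu_\alpha(W).$$

The function $F$ is bounded and smooth. Differentiating in a Poisson mean gives the expected effect of one extra sample, so

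$$\partial_tF=1-\mathbb E\mu_0(W),\qquad \partial_\alpha F=1-\mathbb EQ_\alpha.\tag{7}$$

At $t=0$ the blocks decouple, which gives

$$\sup_u\{F(0,u)-\langle\mathbf 1-q,u\rangle\}=\sum_jr_j^*(q_j)=:r^*(q).\tag{8}$$

A row changes the rank by at most one, so $|F(n,0)-\mathbb E\operatorname{rank}\mathbf A|\le\sqrt n$. It therefore suffices to prove (1) with $F(n,0)$ in place of the expected rank.

### Part 1: Concavity

Let $\alpha,\beta$ be any two indices, where the index $0$ stands for the variable $t$. Take $v\sim\mu_\alpha$ and $v'\sim\mu_\beta$, independent of each other and of $W$. Then $\partial_\alpha\partial_\beta F$ is the expectation of

$$\dim(W+\mathbb Rv+\mathbb Rv')-\dim(W+\mathbb Rv)-\dim(W+\mathbb Rv')+\dim W .$$

This expression equals $-1$ if $v$ and $v'$ span the same line in $\mathbb R^d/W$, and it equals $0$ otherwise.

Given $W$, let $\nu_\alpha(\ell)$ be the probability that $v$ spans the line $\ell$ of the quotient. Only countably many lines have positive probability, and

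$$\partial_\alpha\partial_\beta F=-\mathbb E\sum_\ell\nu_\alpha(\ell)\nu_\beta(\ell).$$

The Hessian is thus negative semidefinite, and $F$ is jointly concave in $(t,u)$.

### Part 2: Upper bound

Fix $\delta>0$ and a point $q$ with all coordinates smaller than one. Since $F$ is bounded, the function

$$H(t,u)=F(t,u)-\langle\mathbf 1-q,u\rangle-t\,(1-\Pi(q)+\delta)$$

attains its maximum on $[0,n]\times[0,\infty)^{pm}$. At a maximizer we have $\partial_\alpha H\le0$, that is, $\mathbb EQ_\alpha\ge q_\alpha$ for every $\alpha=(j,a)$.

A sum lies in $W$ whenever all its terms do, so $\mu_0(W)\ge\Pi(Q)$. Each $Q_\alpha$ is an increasing functional of the sample. Hence Theorem P2 gives, at the maximizer,

$$\mathbb E\mu_0(W)\ge\mathbb E\Pi(Q)\ge\Pi(\mathbb EQ)\ge\Pi(q).$$

By (7), $\partial_tH\le-\delta$ there. The maximizer must therefore have $t=0$, and (8) gives $H(n,0)\le r^*(q)$. Letting $\delta\to0$, we obtain

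$$F(n,0)\le n(1-\Pi(q))+r^*(q).$$

For general $q\in[0,1]^{pm}$, apply this to $\theta q$, use $r^*(\theta q)\le r^*(q)$, and let $\theta\uparrow1$.

### Part 3: Lower bound

We find a point near $(n,0)$ at which $\mathbb E\mu_0(W)$ is close to $\Pi(\mathbb EQ)$, and then use the tangent plane there.

*Choice of the point.* Let $\eta=n^{2/3}$, and let $q_\alpha(s)$ be the value of $\mathbb EQ_\alpha$ at $(t,u)=(n,s\mathbf 1)$. The function $\sum_\alpha q_\alpha(s)$ is non-decreasing, with values in $[0,pm]$. So among the points $s=n^{5/6}+k\eta$ with $0\le k\le\lfloor n^{1/6}\rfloor$, there is one such that

$$\sum_\alpha\big(q_\alpha(s+\eta)-q_\alpha(s)\big)\le pm\,n^{-1/6}.\tag{9}$$

Fix this $s\in[n^{5/6},2n^{5/6}]$. From now on, $W$ is taken at $(n,s\mathbf 1)$ and $q=q(s)$.

*Concentration of $Q_\alpha$.* Enlarge $W$ to $W'$ by adding a Poisson$(\eta)$ number of samples from $\mu_\alpha$, and let $\Delta=\dim W'-\dim W$. The increment $\Delta$ is at most the number of new samples outside $W$. Therefore

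$$T=1-Q_\alpha-\eta^{-1}\mathbb E[\Delta\mid W]\ge0 .$$

Integrating (7) and using monotonicity gives $\mathbb E\Delta\ge\eta\,(1-q_\alpha(s+\eta))$. By (9), $\mathbb ET\le Cn^{-1/6}$.

By Theorem P1, both $\dim W$ and $\dim W'$ have variance at most $Cn$. So $\eta^{-1}\mathbb E[\Delta\mid W]$ has standard deviation at most $C\sqrt n/\eta=Cn^{-1/6}$. It follows that $\mathbb E|Q_\alpha-q_\alpha|\le Cn^{-1/6}$, and hence

$$\mathbb E\Pi(Q)\le\Pi(q)+Cn^{-1/6}.\tag{10}$$

*Short relations are rare.* Fix $(a_1,\dots,a_p)$, put $\alpha_j=(j,a_j)$, and draw independent $v_j\sim\mu_{\alpha_j}$. Suppose that $v_1+\dots+v_p\in W$ but $v_j\notin W$. Then $v_j\in W^{(j)}\setminus W$, where $W^{(j)}$ is spanned by $W$ and the $v_l$ with $l\ne j$. This event has probability

$$\mathbb E\mu_{\alpha_j}(W^{(j)})-\mathbb E\mu_{\alpha_j}(W).\tag{11}$$

The space $W^{(j)}$ is obtained by increasing $p-1$ independent Poisson$(s)$ counts by one. For $N\sim$ Poisson$(s)$, the total variation distance between $N+1$ and $N$ is $\frac12\mathbb E|N/s-1|\le s^{-1/2}$. Thus (11) is at most $ps^{-1/2}$. Summing over $j$ and averaging over $w$ gives

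$$\mathbb E\mu_0(W)\le\mathbb E\Pi(Q)+p^2s^{-1/2}.$$

Together with (7) and (10), this yields

$$\partial_tF(n,s\mathbf 1)\ge1-\Pi(q)-Cn^{-1/6}.\tag{12}$$

*The tangent plane.* By Part 1, for every $u$,

$$F(0,u)\le F(n,s\mathbf 1)-n\,\partial_tF(n,s\mathbf 1)+\langle\mathbf 1-q,\,u-s\mathbf 1\rangle .$$

By (8), it follows that $r^*(q)\le F(n,s\mathbf 1)-n\,\partial_tF(n,s\mathbf 1)$. Also $F(n,s\mathbf 1)\le F(n,0)+pms$, by (7). Using (12), we conclude that

$$F(n,0)\ge n(1-\Pi(q))+r^*(q)-Cn^{5/6}.$$

With Part 2, this proves (1). ∎

## Appendix C. Proof of Lemma 1.

Write $g_c=\langle c,\Phi\rangle$. For B-splines, $g_c$ is a non-zero polynomial, and the claim follows.

In the orthonormal case, $g_c$ is a translate of the restriction to $[L-1,L]$ of

$$g=\sum_{k=0}^{L-1}c_k\phi(\cdot-k)=\sum_{i=0}^{3L-2}d_i\phi(2\cdot-i).$$

On the two halves of this interval, $g$ is a rescaled copy of $g_{c'}$, with $c'=(d_{L-1},\dots,d_{2L-2})$ and $c'=(d_L,\dots,d_{2L-1})$ respectively.

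We first show that neither vector $c'$ is zero. Suppose that one of them is, and write $g=g^-+g^+$, separating the terms before and after these $L$ zero coefficients. Each integer translate of the mother wavelet involves $L+1$ consecutive functions $\phi(2\cdot-i)$. It is therefore orthogonal to at least one of $g^-,g^+$. Being orthogonal to $g$, it is orthogonal to both.

Thus $g^-$ and $g^+$ lie in $V_0$. Having compact support, they are finite combinations of integer translates of $\phi$. Since $a_0a_L\ne0$, the first and last non-zero fine-scale coefficients of a non-zero combination of this kind have indices at least $L$ apart. But the indices of $g^-$ lie in $[0,L-1]$, and those of $g^+$ lie in $[2L-1,3L-2]$. So $g=0$, contradicting $c\ne0$.

By iteration, on every dyadic interval $g_c$ is a rescaled copy of some $g_{c'}$ with $c'\ne0$.

Next, $g_c$ is not zero almost everywhere. Otherwise, choose a dyadic interval so small and so central that the $L$ scaling functions of its level that meet it are supported in $[L-1,L]$. Their coefficients are inner products with $g$, so they vanish. This gives $c'=0$, a contradiction.

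By the Cauchy–Schwarz inequality and compactness of the unit sphere, there is now $\theta>0$ such that

$$|\{g_c\ne0\}|\ge\|g_c\|_1^2/\|g_c\|_2^2\ge\theta\qquad\text{for all }c\ne0 .$$

The zero set of $g_c$ therefore occupies at most a fraction $1-\theta$ of every dyadic interval. By the Lebesgue density theorem it has measure zero. ∎

## Appendix D. Proof of Lemma 2.

The case $\xi=0$ is trivial, so let $\xi>0$. Number the cells $1,\dots,N$, with windows $\{l,\dots,l+L-1\}$. The bound on $N$ ensures that the windows do not wrap around. Let $A_l$ be the number of points in cell $l$.

### Part 1: The elimination process

Let $W_l$ be the span of the rows from the first $l$ cells. Let $U_l$ consist of the vectors in $W_l$ that vanish before column $l$. Let $U_l'$ consist of those that also vanish in column $l$, with $U_0'=\{0\}$. Then $U_l$ is spanned by $U'_{l-1}$ and the rows of cell $l$, and

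$$\dim W_l-\dim W_{l-1}=\dim U_l-\dim U_{l-1}'.$$

Call a $k$-dimensional space of vectors supported in a window *regular* if it projects bijectively onto the first $k$ columns of that window.

If a regular space has dimension $k<L$, its projection onto the first $k+1$ columns is a hyperplane. By Lemma 1, the projection of a new row avoids this hyperplane almost surely. Adding the row thus gives a regular space of dimension $k+1$. Also, if $U_l$ is regular of dimension $k\ge1$, then $U_l'$ is regular of dimension $k-1$ in the next window.

By induction, $S_l=\dim U_l$ satisfies, almost surely,

$$S_l=\min\{L,\ (S_{l-1}-1)_++A_l\},\qquad S_0=0.$$

Summing the increments gives

$$\dim W_N=\#\{1\le l\le N:S_l>0\}+(S_N-1)_+ .\tag{13}$$

### Part 2: The stationary law

Let $(\omega_k)_{k=0}^L$ be the stationary law of this chain, and put $\gamma_k=e^{-\xi}\xi^k/k!$. The balance equations for $k<L$ are

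$$\omega_k=\omega_0\gamma_k+\sum_{i=1}^{k+1}\omega_i\gamma_{k+1-i}.$$

They determine the ratios $\omega_k/\omega_0$ for $k\le L$ recursively. Continue the recursion for all $k$, and let $\Omega(z)$ be the generating function of the resulting ratios. Then $\Omega=e^{\xi(z-1)}\big(1+(\Omega-1)/z\big)$, so

$$\Omega(z)=\frac{1-z}{1-ze^{\xi(1-z)}}.\tag{14}$$

Consequently,

$$\frac1{\omega_0}=[z^L]\frac{\Omega(z)}{1-z}=[z^L]\sum_{k\ge0}z^ke^{k\xi}e^{-k\xi z}=G(\xi).$$

A stationary chain is therefore positive with probability $R(\xi)$.

Run a stationary copy $S_l'$ with the same arrivals $A_l$. The gap $S_l'-S_l$ lies in $[0,L]$ and never increases. It decreases after every step at which $S_l=0<S_l'$, so there are at most $L$ such steps. The first term in (13) thus has expectation between $NR(\xi)-L$ and $NR(\xi)$. The second term lies between $0$ and $L-1$, and the lemma follows. ∎

## Appendix E. Proof of Lemma 3.

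The expected rank in Lemma 2 is concave in $\xi$, by Part 1 of Appendix B. Dividing by $N$ and letting $N\to\infty$ shows that $R$ is concave. It is also analytic, with $R(0)=0$ and $R(\infty)=1$, so it is strictly concave.

Rewrite (14) as

$$\Omega(z)=\Big(1-z\sum_{i\ge1}\frac{\xi^i(1-z)^{i-1}}{i!}\Big)^{-1}.$$

The coefficient of $\xi^i$ in this series is a polynomial in $z$ of degree at most $i$. Now $G(\xi)$ is the sum of the coefficients of $z^0,\dots,z^L$. Up to order $\xi^L$ it therefore agrees with the value at $z=1$, which is $1/(1-\xi)$. Hence $R(\xi)=\xi+O(\xi^{L+1})$. By analyticity and strict concavity,

$$R(\xi)=\xi-a\xi^{k+1}+O(\xi^{k+2})\qquad\text{for some }k\ge L\text{ and }a>0.\tag{15}$$

In particular, $R'$ decreases strictly from $1$ to $0$. For $0<q<1$, the supremum defining $\Psi(q)$ is attained only at the solution of $R'(\xi)=1-q$. This gives (b) and the positivity of $\Psi$. The values $\Psi(0)=0$ and $\Psi(1)=1$ follow from $R(\xi)\le\xi$ and $\sup R=1$. As a finite supremum-valued function of affine functions, $\Psi$ is convex and lower semicontinuous on $[0,1]$, and hence continuous. This proves (a).

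As $q\uparrow1$ we have $\Psi'(q)\to\infty$. So for $q$ near one,

$$1-\Psi(q)>p(1-q)\ge1-q^p,$$

which shows that $c_{p,L}<1$.

As $\xi\downarrow0$, (15) gives $q\sim a(k+1)\xi^k$ and $\Psi(q)\sim ak\xi^{k+1}$. Thus $\Psi(q)/q^p$ is of order $\xi^{1-(p-1)k}$, which tends to infinity when $(p-1)L\ge2$. In that case the infimum is attained in $(0,1)$, and it is positive. ∎

## Appendix F. Proof of Theorem 2 and Corollary 1.

By Theorem P3, the rank has variance at most $n$. It suffices to find the limit of its mean.

### Part 1: Piecewise constant densities

Suppose that $h$ is as in Theorem 1, with $m\ge2$ a power of two, and take $K\ge mL$. Each interval $I_a$ consists of $K/m$ cells.

In one coordinate, rows from different intervals share only the $L-1$ columns at each common endpoint. Deleting these columns makes the matrix block diagonal and lowers the rank of each block by at most $2(L-1)$. So the total rank is within $2m(L-1)$ of the sum of the ranks of the $m$ blocks. By Lemma 2, uniformly in $u$,

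$$\Big|r_j(u)-\frac Km\sum_aR\Big(\frac{mu_a}K\Big)\Big|\le3mL.$$

It follows that

$$\Big|r_j^*(q_j)-\frac Km\sum_a\Psi(q_{ja})\Big|\le3mL .$$

By Theorem 1, $K^{-1}\mathbb E\operatorname{rank}\mathbf B$ converges to the infimum in (4), restricted to functions that are constant on each $I_a$. This restriction does not change the infimum. Indeed, replacing each $q_j$ by its averages over the $I_a$ leaves $\Pi_h$ unchanged and does not increase $\mathcal S$, by Jensen's inequality.

### Part 2: General densities

Let $h_m$ be the average of $h$ over the $m^p$ boxes. Then $\delta_m=\|h-h_m\|_1\to0$ along powers of two.

Samples from $h$ and $h_m$ can be coupled so that the expected number of differing rows is at most $n\delta_m$. The expected ranks then differ by at most $n\delta_m$. Also $|\mathcal D_h(\lambda)-\mathcal D_{h_m}(\lambda)|\le\lambda\delta_m$. Letting $J\to\infty$ and then $m\to\infty$ proves Theorem 2.

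### Part 3: The corollary

For fixed $K$, let $\rho(n)=\mathbb E\operatorname{rank}\mathbf B$. Then $\rho(n+1)-\rho(n)=1-\pi_n$, and $\pi_n$ is non-decreasing in $n$. For $0<\delta<\lambda$ and $k=\lfloor\delta K\rfloor$, we get

$$\frac{\rho(n+k)-\rho(n)}k\le1-\pi_n\le\frac{\rho(n)-\rho(n-k)}k .$$

Apply Theorem 2 and let $\delta\to0$. This proves (a).

Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf B$, and let $\mathbf f=(f(\mathbf X_i))_{i\le n}$. The expectation in (b) equals

$$\frac{\sigma^2\rho(n)}n+\frac1n\mathbb E\|(\mathbf I-\mathbf P)\mathbf f\|^2 .$$

The second term is at most $M$ times the squared $\mathbb L_2$ distance from $f$ to the additive space at level $J$. This distance tends to zero, which proves (b). ∎

## Appendix G. Proof of Theorem 3.

(a) Taking all the $q_j$ equal to the same constant in (4) and (5) gives the two non-strict inequalities. Since $\Psi(1)=1$ and $\Psi'(q)\to\infty$ as $q\uparrow1$, we have $\lambda(1-q^p)+p\Psi(q)<p$ for $q$ near one. Finally, $c_{p,L}<1$ by Lemma 3.

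(b) The inequality $\prod_jq_j\le p^{-1}\sum_jq_j^p$ and the uniformity of the marginals give $\Pi_h(q)\le p^{-1}\sum_j\int q_j^p$. Therefore

$$\lambda(1-\Pi_h(q))+\mathcal S(q)\ge\frac1p\sum_{j=1}^p\int_0^1\big\{\lambda(1-q_j(x)^p)+p\Psi(q_j(x))\big\}\,dx,$$

which is at least the minimum in (6). Similarly,

$$\mathcal S(q)\ge c_{p,L}\sum_j\int q_j^p\ge p\,c_{p,L}\,\Pi_h(q).$$

(c) Suppose that the marginal density $h_1$ is not uniform. Let $A=\{h_1>1\}$ and $v=\mathbf 1_A-|A|$. Then $\int v=0$ and $\int vh_1>0$.

Take $q_1=q_*+\tau v$ and $q_j=q_*$ for $j>1$. This is admissible for small $\tau>0$, because $0<q_*<1$. Since $\Psi$ is differentiable at $q_*$,

$$\mathcal S(q)=p\Psi(q_*)+o(\tau),\qquad \Pi_h(q)=q_*^p+\tau q_*^{p-1}\int vh_1 .$$

For small $\tau$, the ratio is strictly below $p\Psi(q_*)/q_*^p=p\,c_{p,L}$. ∎

## Appendix H. Proof of Lemma 4.

A subspace of $\mathbb R^K$ of dimension less than $L$ meets the coordinate space of each window in a proper subspace. By Lemma 1, it contains $\mathbf b(x)$ only for a null set of $x$. Hence, almost surely, for each $j$ any $L$ or fewer of the vectors $\mathbf b(X_{ij})$ are linearly independent.

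Consider a minimal dependent set of $s\le\varepsilon K$ rows, where $\varepsilon<1/L$. It satisfies a linear relation in which every coefficient is non-zero.

Fix $j$, and join two of these rows when their windows in block $j$ intersect. Different connected classes use disjoint columns of that block, so the vectors $\mathbf b(X_{ij})$ of each class are themselves dependent. Each class therefore has at least $L+1$ members. It follows that the union $T_j$ of the windows has at most $Ls$ elements and consists of at most $s/(L+1)$ cyclic intervals.

Choosing the starting points of the intervals and then their lengths, we see that the number of possible sets $T_j$ is at most

$$2^{Ls}\sum_{k\le s/(L+1)}\binom Kk\le2^{Ls}\Big(\frac{e(L+1)K}s\Big)^{s/(L+1)}.$$

The index of the cell containing $X_{ij}$ belongs to $T_j$. For fixed $T_1,\dots,T_p$, the probability that $s$ given observations all meet these constraints is at most $\big(M(Ls/K)^p\big)^s$. There are at most $(epK/s)^s$ choices of the observations.

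So the probability that a minimal dependent set of size $s$ exists is at most

$$\Big[C\Big(\frac sK\Big)^{\kappa}\Big]^s,\qquad \kappa=p-1-\frac p{L+1}=\frac{(p-1)L-1}{L+1}>0,$$

where $C=C(p,L,M)$. Choose $\varepsilon$ so that also $C\varepsilon^\kappa\le\frac12$. Each term is then at most $2^{-s}$, and it tends to zero for fixed $s$. By dominated convergence, the sum over $1\le s\le\varepsilon K$ tends to zero. ∎

## Appendix I. Proof of Theorem 4.

The marginal densities are bounded by $M$, so the argument in Appendix G(b) gives $\lambda^*(h)\ge p\,c_{p,L}/M>0$. Theorem 3 gives $\lambda^*(h)<p$.

Let $Z_n$ be the number of rows of $\mathbf B$ that lie in the span of the other rows. By symmetry, $\mathbb EZ_n=n\pi_{n-1}$. Every row of a minimal dependent set is counted by $Z_n$.

(a) If $\lambda<\lambda^*(h)$, then $\mathcal D_h$ is the identity near $\lambda$. By Corollary 1(a), both $\pi_n$ and $\pi_{n-1}$ tend to zero. Also $n\le pK$ for large $K$. Lemma 4 and Markov's inequality give

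$$\mathbb P\{\operatorname{rank}\mathbf B<n\}\le o(1)+\mathbb P\{Z_n>\varepsilon K\}\le o(1)+\frac{n\pi_{n-1}}{\varepsilon K}\longrightarrow0 .$$

(b) If $\lambda>\lambda^*(h)$, then $\mathcal D_h(\lambda)<\lambda$. By Theorem 2, the rows are dependent with probability tending to one.

Since $\pi_n$ is non-decreasing in $n$, we may assume for the second claim that $\lambda^*(h)<\lambda<p$. Lemma 4, applied to $n+1$ rows, then shows that $Z_{n+1}>\varepsilon K$ with probability tending to one. Thus $(n+1)\pi_n\ge(1-o(1))\varepsilon K$, and $\liminf\pi_n\ge\varepsilon/p$.

(c) Theorem 3(b) gives $\lambda^*(h)=p\,c_{p,L}$. The affine function $\lambda\mapsto\lambda(1-q_*^p)+p\Psi(q_*)$ lies above $\mathcal D_h$ and touches it at $\lambda^*(h)$. By concavity, both one-sided derivatives of $\mathcal D_h$ at any larger $\lambda$ are at most $1-q_*^p$. Corollary 1(a) now gives $\liminf\pi_n\ge q_*^p$. ∎
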